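\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}

\title[An elementary proof for the spectral test of networks]{An elementary proof of asymptotic normality for the spectral-based test in populations of networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a one-page proof of the main theorem of Chen, Josephs, Lin, Zhou and Kolaczyk on two-sample testing for populations of networks. The theorem says that, under the null hypothesis, the trace of the cube of a standardized difference of mean adjacency matrices is asymptotically normal. Our proof uses moments of order at most four and a Taylor expansion of the characteristic function. It needs neither random matrix theory nor a martingale central limit theorem. It allows arbitrary sample sizes and much sparser networks than the original argument, and it applies to weighted networks. We also show that the plug-in version of the theorem is false as stated, and we prove it for estimates computed from the pooled sample.
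\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

In this work, we revisit the problem of deciding whether two samples of networks on a common set of $n$ nodes have the same distribution. A typical example is the comparison of brain networks between patients and controls. \citet{ginestet} treat this problem for fixed $n$, and \citet{ghosh} study its minimax separation rates for large $n$.

In \citet{chen}, the authors standardize the difference of the two mean adjacency matrices entry by entry and put random signs on the diagonal. Their main theorem states that the resulting matrix $Z$ satisfies $\Tr(Z^3)/\sqrt{15}\overset{d}{\to}\cN(0,1)$ under the null hypothesis. They derive it from the central limit theorem for linear spectral statistics of Wigner matrices \citep[Theorem 9.2]{bai} and take the constant $15$ from \citet{dong}. The cited limit theorem rests on a long analysis of resolvents. It also asks for equal fourth moments, which the entries of $Z$ have at best approximately. The later one-sample test of \citet{fu} relies on general results of the same kind.

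A second line of work concerns the signed triangle count of \citet{bubeck}, which corresponds to the off-diagonal part of the trace. \citet{gao} obtain its normal limit for Erd\H{o}s--R\'enyi networks, and \citet{jin} do so for inhomogeneous networks, in both cases through the martingale central limit theorem \citep{hall}. These are the arguments closest to ours, and the idea of adding one node at a time is taken from this martingale approach. Traces of powers of random matrices can also be handled by universality results for homogeneous sums, as in \citet{nourdin}.

Herein, we show that none of these limit theorems is needed. The terms of $\Tr(Z^3)$ that involve the diagonal reduce to a sum of independent signs, with limiting variance $9$. The other terms are triangles, with limiting variance $6$. When a node is added, the conditional variance of the new triangles is a sum of independent squares, and it lies within $n^{-3/2}$ of a constant in mean. These $n$ errors add up to $o(1)$, so the characteristic function factorizes approximately, as it would exactly for independent summands. The last step is a classical device that goes back to \citet{bernstein}. Our contribution is the observation that these elementary steps give the whole theorem, including its constant, under weaker assumptions.

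The paper proceeds as follows. Section \ref{sec-test} states the result for binary networks and examines estimated link probabilities. Section \ref{sec-extend} covers weighted networks and multiple samples, and Section \ref{sec-discussion} contains closing remarks. The proof of the main theorem is in Appendix \ref{proof-main}. All comments on \citet{chen} refer to the arXiv version of November 2020.

\section{The spectral-based test for binary networks}\label{sec-test}

For $u=1,2$, let $A_u^{(1)},\dots,A_u^{(m_u)}$ be symmetric $n\times n$ adjacency matrices with average $\bar A_u$. The variables
\[
A_{u,ij}^{(k)}\sim\mathrm{Bernoulli}(P_{u,ij}),\qquad u=1,2,\quad k\le m_u,\quad i<j,
\]
are independent, and $P_u$ and $m_u$ may depend on $n$. We work throughout under the null hypothesis $H_0:P_1=P_2=P$ and write
\[
q_{ij}=P_{ij}(1-P_{ij}),\qquad m=\min(m_1,m_2).
\]
The few standard facts that we use are listed in Appendix \ref{background}.

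\subsection{Null distribution of the test statistic}

Let $B$ be a diagonal matrix, independent of the data, whose diagonal entries are independent and equal to $\pm n^{-1/2}$ with probability $1/2$ each. Under $H_0$, the matrix and the statistic of \citet{chen} are
\begin{equation}\label{Z}
Z_{ij}=\begin{cases}
\dfrac{\bar A_{1,ij}-\bar A_{2,ij}}{\sqrt{n\,(q_{ij}/m_1+q_{ij}/m_2)}}&\text{if }i\ne j,\\[2ex]
B_{ii}&\text{if }i=j,
\end{cases}
\qquad\quad
\theta=\frac{1}{\sqrt{15}}\Tr(Z^3).
\end{equation}

\begin{theorem}\label{thm-main}
Let the sample sizes $m_1,m_2\ge1$ be arbitrary, and suppose that
\begin{equation}\label{cond}
n\,m\min_{i<j}q_{ij}\to\infty .
\end{equation}
Then, under $H_0$, we have $\theta\overset{d}{\to}\cN(0,1)$ as $n\to\infty$.
\end{theorem}

The proof is given in Appendix \ref{proof-main} and has three steps. We first show that
\begin{equation}\label{overview}
\Tr(Z^3)=6S+3\Tr(B)+o_p(1),\qquad S=\sum_{i<j<k}Z_{ij}Z_{ik}Z_{jk},
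\end{equation}
where $S$ and $B$ are independent. Next, we group the triangles in $S$ by their largest node and bound the moments of each group. Finally, a recursion for the characteristic function gives $S\overset{d}{\to}\cN(0,1/6)$. The limiting variance is therefore $36/6+9=15$.

\begin{remark}\label{rem-compare}
Theorem 1 of \citet{chen} assumes $m_u=O(n^{\alpha_u})$ with $\alpha_u\in(0,1)$, which we do not need. Its statement displays no condition on $P$, but its proof uses a constant upper bound on $\E(\sqrt n Z_{ij})^8$. By \eqref{kurt} below, such a bound forces $m\min q_{ij}$ to stay away from zero. Condition \eqref{cond} is weaker than this by a factor of $n$, so Theorem \ref{thm-main} contains every case to which the original argument applies.
\end{remark}

\begin{remark}\label{rem-sharp}
Some condition on $P$ is unavoidable. In Appendix \ref{proof-remarks} we give an example with $m_1=m_2=1$ and $nmq_{ij}=1/8$ in which $\theta$ does not converge to $\cN(0,1)$. On the other hand, we show there that the minimum in \eqref{cond} may be replaced by the harmonic mean of the $q_{ij}$.
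\end{remark}

\subsection{Test statistic with estimated link probabilities}

Given symmetric estimates $\hat P_1$ and $\hat P_2$, put $\hat q_{u,ij}=\hat P_{u,ij}(1-\hat P_{u,ij})$. Define $\hat Z$ and $\hat\theta$ as in \eqref{Z}, with $q_{ij}/m_u$ replaced by $\hat q_{u,ij}/m_u$. An entry whose denominator vanishes is set to zero.

Theorem 2 of \citet{chen} asserts that $\hat\theta\overset{d}{\to}\cN(0,1)$ for all estimates with $\max_{i,j}|\hat P_{u,ij}-P_{ij}|=o_p(1)$. This fails even for the sample averages, which are among the estimates proposed there.

\begin{proposition}\label{prop-counter}
Let $P_{ij}=1/4$, $m_1=\lceil\sqrt n\,\rceil$, $m_2=2m_1$ and $\hat P_u=\bar A_u$. Then $\max_{u,\,i<j}|\hat P_{u,ij}-P_{ij}|=o_p(1)$, but $\hat\theta\to-\infty$ in probability.
\end{proposition}

The proof is in Appendix \ref{proof-counter}. The numerator and denominator of $\hat Z_{ij}$ are correlated, and the resulting small bias accumulates over all triangles. The original argument misses this because it treats the sums of the positive and of the negative terms of $\Tr(Z^3)$ as separately $O_p(1)$. In the following two situations there is no bias, and consistency alone is enough.

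\begin{theorem}\label{thm-plug}
In the setting of Theorem \ref{thm-main}, assume that $\max_{u,\,i<j}|\hat q_{u,ij}/q_{ij}-1|=o_p(1)$ and that one of the following holds:
\begin{enumerate}
\item[(i)] $\hat P_1$ and $\hat P_2$ are functions of the pooled matrix $m_1\bar A_1+m_2\bar A_2$;
\item[(ii)] $m_1=m_2$ and $\hat P_u=\bar A_u$ for $u=1,2$.
\end{enumerate}
Then $\hat\theta-\theta=o_p(1)$, and hence $\hat\theta\overset{d}{\to}\cN(0,1)$.
\end{theorem}

The proof, in Appendix \ref{proof-plug}, is a single second moment bound. If the $P_{ij}$ stay away from $0$ and $1$, the error condition follows from $\max|\hat P_{u,ij}-P_{ij}|=o_p(1)$. Pooling under the null is a standard idea. For instance, \citet{dan} uses the pooled edge density in a signed triangle test with an Erd\H{o}s--R\'enyi null.

\section{Extending the result to other settings}\label{sec-extend}

\subsection{Extension to weighted networks}

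Suppose now that the independent weights $A_{u,ij}^{(k)}$ have a law $F_{ij}$, common to both samples, with variance $\Sigma_{ij}>0$. Let $\gamma_{ij}$ be its kurtosis, that is, its fourth central moment divided by $\Sigma_{ij}^2$. Define $Z$ and $\theta$ by \eqref{Z} with $\Sigma_{ij}$ in place of $q_{ij}$.

\begin{theorem}\label{thm-weight}
If $\max_{i<j}\gamma_{ij}=o(nm)$, then $\theta\overset{d}{\to}\cN(0,1)$ as $n\to\infty$.
\end{theorem}

The proof in Appendix \ref{proof-main} covers this case as written. For weights in intervals of a fixed length $L$ we have $\gamma_{ij}\le L^2/\Sigma_{ij}$, so it suffices that $nm\min\Sigma_{ij}\to\infty$.

\subsection{Extension to multiple-sample testing}

With several groups of total size $M$ and overall average $\bar A$, \citet{chen} form a statistic $\theta^{(s)}$ by standardizing $\bar A_s-\bar A$. If $\bar A_{-s}$ is the average of the networks outside group $s$, then
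\[
\bar A_s-\bar A=(1-m_s/M)(\bar A_s-\bar A_{-s}).
\]
Under the null hypothesis, $\theta^{(s)}$ is therefore the two-sample statistic with sizes $m_s$ and $M-m_s$, and Theorem \ref{thm-main} applies to it directly.

\section{Discussion}\label{sec-discussion}

We have obtained the null distribution of the spectral-based statistic without any analysis of eigenvalues. The decomposition \eqref{overview} also shows that three fifths of the limiting variance of $\theta$ comes from the artificial signs in $B$. Setting the diagonal to zero gives the nonrandomized statistic $\sqrt6\,S$, the two-sample analogue of the one in \citet{fu}, and our proof shows that it too is asymptotically standard normal. We have not considered power or the joint law of the $\theta^{(s)}$. It would be useful to know which smoothing estimates, fitted to each group separately, preserve the null distribution.

\appendix

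\section{Background on elementary results}\label{background}

If $\xi_l$ are finitely many independent centered variables with finite fourth moments, then
\begin{align}
\E\Big(\sum_l\xi_l\Big)^4&=3\Big(\sum_l\E\xi_l^2\Big)^2+\sum_l\big(\E\xi_l^4-3(\E\xi_l^2)^2\big),\label{four}\\
\Var\Big(\sum_l\xi_l^2\Big)&=\sum_l\Var(\xi_l^2)\le\sum_l\E\xi_l^4.\label{squares}
\end{align}
For real $x$, Taylor's formula gives
\begin{equation}\label{taylor}
|e^{\ii x}-1-\ii x+x^2/2|\le|x|^3/6.
\end{equation}
The only limit results used for Theorem \ref{thm-main} are L\'evy's continuity theorem (pointwise convergence of characteristic functions to that of a law implies convergence to that law) and Slutsky's lemma.

\section{Proofs of the results from Sections \ref{sec-test} and \ref{sec-extend}}

\subsection{Proof of Theorems \ref{thm-main} and \ref{thm-weight}}\label{proof-main}

The entries $Z_{ij}$, $i\le j$, are independent, with mean $0$ and variance $1/n$. For $i<j$, \eqref{four} gives
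\begin{equation}\label{kurt}
n^2\,\E Z_{ij}^4=3+(\gamma_{ij}-3)\,r,\qquad
r=\frac{m_1^{-3}+m_2^{-3}}{(m_1^{-1}+m_2^{-1})^2}\in\Big[\frac1{4m},\frac1m\Big],
\end{equation}
where $\gamma_{ij}=1/q_{ij}-3$ in the binary case. Hence the hypothesis of either theorem yields
\[
\delta:=n\max_{i<j}\E Z_{ij}^4\to0 .
\]
Since $\E Z_{ij}^4\ge n^{-2}$, we may assume that $1/n\le\delta\le1$.

\medskip
\noindent\emph{Step 1: the diagonal.}
Let $R_i=1/n+\sum_{j\ne i}Z_{ij}^2$. Then $\E R_i=1$, and $\Var(R_i)\le\delta$ by \eqref{squares}. Sorting the terms of $\sum_{i,j,k}Z_{ij}Z_{jk}Z_{ki}$ by the number of distinct indices, and using $B_{ii}^2=1/n$, we get
\begin{align}
\Tr(Z^3)&=6S+\sum_iB_{ii}\Big(3\sum_{j\ne i}Z_{ij}^2+\frac1n\Big)\label{expand}\\
&=6S+\Big(3-\frac2n\Big)\Tr(B)+3\sum_iB_{ii}(R_i-1).\nonumber
\end{align}
The signs are independent of each other and of the $R_i$, so the last sum has second moment $n^{-1}\sum_i\Var(R_i)\le\delta\to0$. Moreover, $\Tr(B)$ is independent of $S$ and has characteristic function $\cos^n(t/\sqrt n)\to e^{-t^2/2}$. As $36/6+9=15$, it remains to prove that $S\overset{d}{\to}\cN(0,1/6)$.

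\medskip
\noindent\emph{Step 2: adding one node.}
Write $S=D_1+\dots+D_n$, where
\[
D_k=\sum_{i,j:\ i<j<k}Z_{ij}Z_{ik}Z_{jk},
\]
and let $\cF_k=\sigma(Z_{ij}:i<j\le k)$. For fixed $k$, the products $Z_{ik}Z_{jk}$ are independent of $\cF_{k-1}$, centered and uncorrelated, with variance $n^{-2}$. Therefore
\[
\E(D_k\mid\cF_{k-1})=0,\qquad V_k:=\E(D_k^2\mid\cF_{k-1})=\frac1{n^2}\sum_{i,j:\ i<j<k}Z_{ij}^2 .
\]
By \eqref{squares}, $\Var(V_k)\le\delta/n^3$. Thus
\begin{equation}\label{second}
v_k:=\E V_k=\frac1{n^3}\binom{k-1}2\le\frac1n,\qquad \E|V_k-v_k|\le\frac{\sqrt\delta}{n^{3/2}}.
\end{equation}

Denote the terms of $D_k$ by $w_e=Z_{ij}Z_{ik}Z_{jk}$, with $e=\{i,j\}$. The centered factor $Z_{ij}$ occurs in no other term, so a product of four terms has mean zero unless their indices coincide in pairs. There are at most $n^4$ ordered pairs $(e,f)$ with no common node, $n^3$ with one common node, and $n^2$ with $e=f$. The two triangles then share zero, one and three edges, respectively. In $\E(w_e^2w_f^2)$, a shared edge contributes a factor of at most $\delta/n$ and any other edge a factor $1/n$. Hence
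\[
\E D_k^4\le3\sum_{e,f}\E(w_e^2w_f^2)
\le3\Big(n^4\cdot\frac1{n^6}+n^3\cdot\frac{\delta}{n^5}+n^2\cdot\frac{\delta^3}{n^3}\Big)\le\frac{9\delta}n ,
\]
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{third}
\E|D_k|^3\le(v_k\,\E D_k^4)^{1/2}\le3\sqrt\delta/n .
\end{equation}

\medskip
\noindent\emph{Step 3: the characteristic function.}
Fix a real $t$, and put $\varphi_k=\E\, e^{\ii t(D_1+\dots+D_k)}$, with $\varphi_0=1$. Apply \eqref{taylor} to $x=tD_k$ and condition on $\cF_{k-1}$. By \eqref{second} and \eqref{third},
\[
\Big|\varphi_k-\Big(1-\frac{t^2v_k}2\Big)\varphi_{k-1}\Big|
\le\frac{t^2}2\,\E|V_k-v_k|+\frac{|t|^3}6\,\E|D_k|^3
\le(t^2+|t|^3)\frac{\sqrt\delta}n .
\]
For $n\ge t^2$ the factors $1-t^2v_k/2$ lie in $[0,1]$, so the errors at most add:
\[
\Big|\E\, e^{\ii tS}-\prod_{k=1}^n\Big(1-\frac{t^2v_k}2\Big)\Big|\le(t^2+|t|^3)\sqrt\delta\to0 .
\]
Since $\max_kv_k\le1/n$ and $\sum_kv_k=\binom n3/n^3\to1/6$, the product tends to $e^{-t^2/12}$. Thus $S\overset{d}{\to}\cN(0,1/6)$, as required. \qed

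\subsection{Proof of the claims in Remark \ref{rem-sharp}}\label{proof-remarks}

Take $m_1=m_2=1$ and $q_{ij}=1/(8n)$. Each off-diagonal entry of $Z$ is then $0$ or $\pm2$, and the nonzero entries form an Erd\H{o}s--R\'enyi graph with edge probability $1/(4n)$. Let $N$ be its number of nodes of degree one. We have $\E N/n\to e^{-1/4}/4$. Also $\Var(N)=O(n)$, because the degrees of two nodes share only one potential edge, which is present with probability $1/(4n)$. So $N/n\to e^{-1/4}/4$ in probability. At a node of degree one, the coefficient of $B_{ii}$ in \eqref{expand} is $12+1/n$. Averaging over $B$ first, we obtain
\[
\big|\E\, e^{\ii\Tr(Z^3)}\big|\le\E\Big|\cos\frac{12+1/n}{\sqrt n}\Big|^N\to\exp(-18e^{-1/4})<e^{-15/2}.
\]
Hence $\Tr(Z^3)$ does not converge to $\cN(0,15)$.

Now assume \eqref{cond} only for the harmonic mean. Then $\bar\delta:=n^{-1}\sum_{i\ne j}\E Z_{ij}^4\to0$ by \eqref{kurt}, and Step 1 holds with $\bar\delta$ in place of $\delta$. At most $n^2\bar\delta^{1/2}$ pairs $i<j$ have $\E Z_{ij}^4>\bar\delta^{1/2}/n$. Replace these entries by new independent uniform signs $\pm n^{-1/2}$, and call the new triangle sum $S'$. Steps 2 and 3 apply to $S'$. At most $n^3\bar\delta^{1/2}$ triangles have changed, and in each of the two sums the triangles are orthogonal with variance $n^{-3}$. Thus $\E(S-S')^2\le4\bar\delta^{1/2}\to0$, and $S$ has the same limit as $S'$. \qed

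\subsection{Proof of Proposition \ref{prop-counter}}\label{proof-counter}

Put $p=1/4$ and $q=p(1-p)$, and note that $m=m_1$. By Hoeffding's inequality and a union bound,
\[
\Pr\Big(\max_{u,\,i<j}|\bar A_{u,ij}-p|>\varepsilon\Big)\le2n^2e^{-2m\varepsilon^2}\to0
\]
for every $\varepsilon>0$, which is the first claim. Let $x^*$ be the point of $[1/8,3/8]$ nearest to $x$, and define
\begin{gather*}
g(x,y)=\big(x^*(1-x^*)+y^*(1-y^*)/2\big)^{-1/2},\\
X_{ij}=\sqrt m\,(\bar A_{1,ij}-\bar A_{2,ij})\,g(\bar A_{1,ij},\bar A_{2,ij}).
\end{gather*}
With probability tending to one, $\hat Z_{ij}=X_{ij}/\sqrt n$ for all $i<j$, so we may work with these entries. They are independent and identically distributed, and $|X_{ij}|\le C\sqrt n\,|Z_{ij}|$ for a constant $C$.

The function $g$ is bounded, and it is smooth near $(p,p)$. Therefore, uniformly on $[0,1]^2$,
\[
g(x,y)=g(p,p)-b(x-p)-\tfrac b2(y-p)+O\big((x-p)^2+(y-p)^2\big),
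\]
where $b=\frac12(1-2p)(3q/2)^{-3/2}>0$. The variables $U=\sqrt m(\bar A_{1,ij}-p)$ and $W=\sqrt m(\bar A_{2,ij}-p)$ are independent and centered, with variances $q$ and $q/2$ and bounded fourth moments. It follows that
\[
\mu:=\E X_{ij}=-\frac b{\sqrt m}\,\E\big[(U-W)(U+W/2)\big]+O\Big(\frac1m\Big)=-\frac{3bq}{4\sqrt m}+O\Big(\frac1m\Big).
\]

Apply the identity \eqref{expand} to the entries $X_{ij}/\sqrt n$. The sum involving $B$ has second moment $O(\max_i\E R_i^2)=O(1)$. The triangle sum has mean $\binom n3n^{-3/2}\mu^3$, which is negative and of exact order $n^{3/4}$. Two distinct triangles are independent unless they share an edge, in which case their covariance is $n^{-3}\mu^4\Var(X_{12})$. There are $O(n^4)$ such pairs, so the triangle sum has variance $O(1+n\mu^4)=O(1)$. Chebyshev's inequality now gives $\hat\theta\to-\infty$ in probability. \qed

\subsection{Proof of Theorem \ref{thm-plug}}\label{proof-plug}

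Let $G_{ij}$ be the pooled count $m_1\bar A_{1,ij}+m_2\bar A_{2,ij}$ in case (i), and the unordered pair $\{\bar A_{1,ij},\bar A_{2,ij}\}$ in case (ii). Put $\cG=\sigma(G_{ij}:i<j)$. Each $G_{ij}$ depends only on the observations at the pair $(i,j)$, so the $Z_{ij}$ remain independent given $\cG$. These observations are exchangeable, so $\bar A_{1,ij}$ and $\bar A_{2,ij}$ have the same conditional mean, and $\E(Z_{ij}\mid\cG)=0$.

In both cases $\hat Z_{ij}=c_{ij}Z_{ij}$ for $i\ne j$, where $c_{ij}$ is $\cG$-measurable and $h:=\max_{i<j}|c_{ij}-1|=o_p(1)$. By \eqref{expand}, the difference $\Delta=\Tr(\hat Z^3)-\Tr(Z^3)$ equals
\[
6\sum_{i<j<k}(c_{ij}c_{ik}c_{jk}-1)Z_{ij}Z_{ik}Z_{jk}+3\sum_iB_{ii}\sum_{j\ne i}(c_{ij}^2-1)Z_{ij}^2 .
\]
Given $\cG$, these terms, one for each triangle and one for each node, are orthogonal. Fix $\eta\in(0,1]$. On the event $\{h\le\eta\}\in\cG$, we have $|c_{ij}c_{ik}c_{jk}-1|\le7\eta$ and $|c_{ij}^2-1|\le3\eta$. Since $\E R_i^2\le1+\delta\le2$,
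\[
\E\big(\Delta^2\,\mathbf 1_{\{h\le\eta\}}\big)\le36(7\eta)^2\cdot\tfrac16+9(3\eta)^2\cdot2=456\,\eta^2 .
\]
Thus $\Pr(|\Delta|>\varepsilon)\le\Pr(h>\eta)+456\,\eta^2/\varepsilon^2$ for every $\varepsilon>0$. Letting $n\to\infty$ and then $\eta\to0$ shows that $\Delta=o_p(1)$. \qed

\end{document}
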